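\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{\bf Definition}

\newcommand{\spr}{\boldsymbol{\operatorname{spr}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\oA}{\overline{A}}
\newcommand{\GL}{\mathrm{GL}_N}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title{Finite-Time Computation of Linear Transforms over Intermittent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact computation of a complex linear transform by $N$ agents that each store one scalar, when the communication graph changes with time and may be disconnected at every iteration. The graph sequence is prescribed and is known to the designer of the weights. Time is measured in windows, which are blocks of iterations whose links together form a strongly connected digraph. A dimension count shows that fewer than $N^2$ windows suffice for almost all transforms, and some sequences require $N-1$. We prove that, for every sequence of undirected graphs, $O(N\log^{10}N)$ windows suffice to compute every transform. In particular, this holds for pairwise gossip in any prescribed order. For directed graphs we prove the optimal bound $O(N)$ if the links of one strongly connected digraph occur in every window, in arbitrary order. We prove $O(N\log N)$ if that digraph is replaced only after every $c\log N$ windows, for a large enough constant $c$. All three bounds follow from a criterion for a product of sparsity patterns to contain almost all matrices.
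\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $N\geq2$ agents, of which agent $n$ holds a number $z_n\in\C$ and wants the $n$-th entry of $T\mathbf z$ for a given $T\in\C^{N\times N}$. Starting from $z_n(0)=z_n$, the agents run the iteration
\begin{align}
\label{eq:update}
z_n(k)=\sum_{l\in\Omega_n(k)}a_{nl}(k)\,z_l(k-1),\qquad k=1,\dots,d,
\end{align}
where $\Omega_n(k)$ consists of $n$ and the agents that can send to $n$ at iteration $k$. The weights are to be chosen so that $\mathbf z(d)=T\mathbf z$ for all data $\mathbf z$. Kar, P\"uschel and Moura~\cite{KPM} showed that $d=N$ suffices for almost all $T$ when the communication digraph is fixed and has a Hamiltonian cycle.

The theory of asymptotic consensus needs much less from the network. Links may come and go, provided that time can be cut into \emph{windows} whose links together connect the agents~\cite{TBA,JLM}. In pairwise gossip, for example, a single link is active at each iteration. We ask how many windows of a prescribed graph sequence are needed to compute an arbitrary transform exactly. An agent has no spare memory in which to hold a message until a suitable link appears, and a link used once may never return. It is therefore not clear that a bound close to $N$ survives.

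We show that every $T\in\C^{N\times N}$ is computable in
\begin{itemize}
\item $O(N\log^{10}N)$ windows for every sequence of undirected graphs (Theorem~\ref{thm:undirected});
\item $O(N)$ windows for a sequence of digraphs in which every window contains the links of one fixed strongly connected digraph, and $O(N\log N)$ windows if that digraph may change but persists for a sufficiently large multiple of $\log N$ windows each time (Theorem~\ref{thm:directed}).
\end{itemize}
The constants are absolute. They do not depend on the lengths of the windows, the degrees, or the order of the links. Every sequence with $O(N)$ link activations per window needs $\Omega(N)$ windows, so the bounds are optimal up to the logarithmic factors. The weights may depend on the whole graph sequence. For unrestricted directed sequences we obtain only the elementary bound $O(N^2)$.

The earlier exact results known to us keep the graph fixed or let the designer choose it. Factorizations constrained by a network go back at least to Tchuente~\cite{Tchuente}. Products of cyclic bidiagonal matrices occur in~\cite{HP}, and products of tridiagonal matrices in~\cite{Ye}. Elimination gives $O(N^2D)$ iterations on a fixed graph of diameter $D$~\cite{Cheng}, and particular arrangements of $2\times2$ blocks are known to be universal~\cite{Reck}. Numerical weight design, including design under link fluctuations, is studied in~\cite{MRB}. Network coding spreads data quickly in changing networks~\cite{HK}, but there each agent stores the packets it receives. We know of no earlier subquadratic bound on the number of windows for~\eqref{eq:update} in the settings above.

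Section~\ref{sec:form} formulates the problem and records the elementary bounds. Section~\ref{sec:fact} proves the factorization criterion, and Section~\ref{sec:main} applies it to directed and undirected networks. Section~\ref{sec:disc} lists what remains open.

\section{Problem Formulation and Preliminaries}
\label{sec:form}

\noindent\textbf{Notation}. Let $V=\{1,\dots,N\}$, let $e_n$ be the unit vectors, and put $E_{nl}=e_ne_l^\top$. For $B\subseteq V$, the span of the $e_b$ with $b\in B$ is $\C^B$. A \emph{pattern} is a matrix $\oA\in\{0,1\}^{N\times N}$ with unit diagonal. It has the \emph{link} $l\to n$ if $n\neq l$ and $\oA_{nl}=1$. As in~\cite{KPM}, $\spr(\oA)$ is the space of complex matrices that vanish wherever $\oA$ does. Topological terms refer to the Zariski topology, and $\log$ has base two.

\noindent\textbf{Problem formulation}. A \emph{schedule} is a sequence of patterns $\oA_1,\dots,\oA_d$. It is \emph{undirected} if every $\oA_k$ is symmetric. The transforms that~\eqref{eq:update} can compute on it form the \emph{product set}
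\begin{align*}
\cP=\{A_dA_{d-1}\cdots A_1~:~A_k\in\spr(\oA_k)\}.
\end{align*}
Every $\spr(\oA_k)$ contains the identity, so adding iterations or links can only enlarge $\cP$. A diagonal matrix placed anywhere in the product can be absorbed into an adjacent factor.

\begin{definition}
A \emph{window} is a block of consecutive iterations whose links together form a strongly connected digraph on $V$. A schedule is \emph{generic} if $\cP$ is dense in $\C^{N\times N}$, and \emph{universal} if $\cP=\C^{N\times N}$.
\end{definition}

By Chevalley's theorem, the product set of a generic schedule contains a nonempty open set. Such a schedule thus computes almost all transforms in the sense of~\cite{KPM}.

\noindent\textbf{Elementary bounds}. The following arguments are standard. For (a) see~\cite[Sec.~3.3]{Ye}, and for dimension growth as in (c) compare~\cite{HFKEY}.

\begin{proposition}
\label{prop:basic}
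(a) A concatenation of four generic schedules is universal.
(b) The patterns of a generic schedule have at least $N(N-1)$ links in total.
(c) Every schedule consisting of $N(N-1)$ windows is generic.
\end{proposition}

\begin{IEEEproof}
(a) If $O_1,O_2\subseteq\GL$ are nonempty and open and $T$ is invertible, then $TO_1^{-1}$ meets $O_2$. Hence two generic schedules compute all invertible matrices. Every matrix equals $T_2DT_1$ with $T_1,T_2$ invertible and $D$ diagonal.

(b) For factors with nonzero diagonal entries, all diagonal scalings can be moved to the left end of the product. This leaves $N$ parameters plus one for each link.

(c) Let $X_j$ be the closure in $\GL$ of the invertible products of the first $j$ windows, and let $X_0$ be the diagonal subgroup. These sets are irreducible and nested. If $\dim X_{j+1}=\dim X_j$, then $X_{j+1}=X_j$. In that case $X_j$ is stable under left multiplication by $X_0$ and by $I+xE_{nl}$, for all $x\in\C$ and all links $l\to n$ of window $j+1$. By strong connectivity these matrices generate $\GL$. So the dimension, which starts at $N$, increases in each window until it is $N^2$.
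\end{IEEEproof}

\noindent\textbf{A tangent space reformulation}. Take invertible $A_k\in\spr(\oA_k)$, and put $P_k=A_k\cdots A_1$ and $P_0=I$. The image of the differential of the product map, multiplied on the left by $P_d^{-1}$, is
\begin{align}
\label{eq:tangent}
\cT=\sum_{k=1}^d P_k^{-1}\,\spr(\oA_k)\,P_{k-1}.
\end{align}
The schedule is generic if $\cT=\C^{N\times N}$ for one choice of the factors.

\noindent\textbf{Key technical challenges}. Proposition~\ref{prop:basic}(c) gains one dimension per window, whereas we need nearly $N$. With identity factors, a repeated link adds nothing to~\eqref{eq:tangent}. With general factors, the contributions of different agents are mixed, and their independence is hard to verify. We therefore let only a subset of the agents, the backbone, mix their data. Each remaining agent then supplies its own row and column of $\cT$. This requires the backbone to stay connected after a constant fraction of the agents is removed, which is impossible on a path. Most of the work lies in creating such a backbone through the choice of weights.

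\section{A Generic Factorization from a Backbone}
\label{sec:fact}

Fix a partition $V=B\cup U$ into nonempty sets.

\begin{definition}
A window \emph{has backbone $B$} if its links inside $B$ form a strongly connected digraph on $B$, and every $j\in U$ has, during the window, a link to $B$ and a link from $B$.
\end{definition}

Moving agents from $U$ to $B$ preserves this property.

\begin{theorem}
\label{thm:backbone}
Let $a=|U|\leq N/2$. A schedule containing $20N\lceil N/a\rceil$ disjoint windows with the same backbone $B$ is generic.
\end{theorem}

The proof uses three lemmas. The first passes from disjoint paths to rank, as is usual in network coding~\cite{KM}.

\begin{lemma}
\label{lem:rank}
Consider a schedule of length $d$ on the agent set $B$, where $|B|=n$, consisting of at least $2n-1$ windows. In each window mark a pair $(b,k)$, where $b\in B$ and $k$ is an iteration of that window. For all factors $(M_1,\dots,M_d)$ in a nonempty open set, the rows $e_b^\top M_{k-1}\cdots M_1$ of the marked pairs have rank $n$. The same holds for the columns $M_d\cdots M_{k+1}e_b$.
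\end{lemma}

\begin{IEEEproof}
Form the digraph on $B\times\{0,\dots,d\}$ with an arc from $(b,k-1)$ to $(b',k)$ if $b=b'$ or if $b\to b'$ is a link at iteration $k$. Call $(b,k-1)$ a target if $(b,k)$ is marked. We claim that there are $n$ vertex-disjoint paths from layer $0$ to the targets.

If not, Menger's theorem gives a set $X$ of at most $n-1$ vertices meeting all such paths. Let $Z_k$ be the set of $b$ for which no path avoiding $X$ leads from layer $0$ to $(b,k)$, and put $Z_{-1}=\emptyset$. Then
\begin{align*}
Z_k\subseteq Z_{k-1}\cup\{b:(b,k)\in X\}.
\end{align*}
Thus the increases of $|Z_k|$ add up to at most $|X|$, and $Z_k\neq B$ for all $k$.

Consider a window $k_0+1,\dots,k_1$ whose layers contain no vertex of $X$. The sets $Z_{k_0},\dots,Z_{k_1}$ are nonincreasing. One of them contains the marked agent, so $Z_{k_0}\neq\emptyset$. The window has a link from $B\setminus Z_{k_0}$ to $Z_{k_0}$, and therefore $|Z_{k_1}|<|Z_{k_0}|$. Hence there are at most $|X|$ such windows. There are at most $|X|$ other windows, for a total of at most $2n-2$. This contradiction proves the claim.

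Give weight one to the arcs of the $n$ paths and weight zero to all other arcs. The rows at the ends of the paths are then the $n$ unit rows. So some $n\times n$ minor is a nonzero polynomial in the weights. The assertion about columns follows by transposing and reversing time.
\end{IEEEproof}

Let $\cM$ be the span of all $E_{jb}$ and $E_{bj}$ with $j\in U$ and $b\in B$.

\begin{lemma}
\label{lem:offdiag}
For a schedule consisting of $2N$ windows with backbone $B$, there are invertible factors of the form $A_k=I_U\oplus M_k$ at which $\cT\supseteq\cM$.
\end{lemma}

\begin{IEEEproof}
Put $Q_k=M_k\cdots M_1$ and fix $j\in U$. A link $b\to j$ at iteration $k$ contributes $e_j\,(e_b^\top Q_{k-1})$ to~\eqref{eq:tangent}. A link $j\to b$ contributes
\begin{align*}
(Q_k^{-1}e_b)\,e_j^\top=(Q_d^{-1}M_d\cdots M_{k+1}e_b)\,e_j^\top.
\end{align*}
Every window has links of both kinds. Apply Lemma~\ref{lem:rank} to each kind. On a nonempty open set of invertible $(M_k)$, these matrices span all $E_{jb}$ and $E_{bj}$ with $b\in B$. The open sets for the different $j$ have a common point.
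\end{IEEEproof}

The next lemma adapts the classical five-subspace construction~\cite{Brenner}.

\begin{lemma}
\label{lem:subspaces}
Let $1\leq a\leq N/2$ and $q=5\lceil N/a\rceil$. There is a nonempty open set of $q$-tuples of subspaces of codimension $a$ in $\C^N$ such that only scalar matrices preserve all subspaces of the tuple.
\end{lemma}

\begin{IEEEproof}
The condition is open, being a rank condition on a linear system. By passing to annihilators, it suffices to give one example with subspaces of dimension $a$. Put $r=\lfloor N/2\rfloor$. A subspace of dimension at least $r$ is a sum of $\lceil N/a\rceil$ subspaces of dimension $a$. It therefore suffices to give at most five subspaces of dimension at least $r$.

Write $\C^N=K_1\oplus K_2$ with $\dim K_1=r$. Take $K_1$, $K_2$ and the graphs of at most three maps $\Gamma_i:K_1\to K_2$. A matrix preserving them has the form $H_1\oplus H_2$ with $H_2\Gamma_i=\Gamma_iH_1$.

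For even $N$, take $\Gamma_1=I$ and let $\Gamma_2,\Gamma_3$ generate the full matrix algebra. Then $H_1=H_2$ is scalar. For odd $N$, let $K_1$ and $K_2$ be the polynomials in $x$ of degree at most $r-1$ and $r$. Let $\Gamma_1$ be inclusion and $\Gamma_2$ multiplication by $x$. Then $H_2$ extends $H_1$, and $H_2(x^i)=x^iH_1(1)$ for $0\leq i\leq r$. The case $i=r$ forces $H_1(1)$ to be constant.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:backbone}]
Use identity factors outside the given windows, and group these windows into $2q$ parts of $2N$ windows each. In each even-numbered part, fix the factors given by Lemma~\ref{lem:offdiag}.

Let $P$ range over the invertible products of an odd-numbered part. Consider the map $P\mapsto P^{-1}\C^B$ into the Grassmannian of subspaces of codimension $a$. At the factors of Lemma~\ref{lem:offdiag}, the product $P_*$ preserves $\C^B$. It can be perturbed to $P_*(I+\varepsilon H)+O(\varepsilon^2)$ for every $H\in\cM$. To first order, this moves the subspace to $(I-\varepsilon H)\C^B$, and these moves fill the tangent space of the Grassmannian. Hence the map has dense image.

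Let $R_i$ be the product of the first $2i-1$ parts and let $F_i=R_i^{-1}\C^B$. Whatever invertible factors are used in the earlier parts, varying part $2i-1$ moves $F_i$ over a dense set. So the attainable tuples $(F_1,\dots,F_q)$ are dense. Choose one in the open set of Lemma~\ref{lem:subspaces}.

The space $\cT$ of the whole schedule now contains $I$ and every $R_i^{-1}\cM R_i$. Suppose that $\operatorname{tr}(HX)=0$ for all $X\in\cT$. Then each $R_iHR_i^{-1}$ is block diagonal, so $H$ preserves every $F_i$ and is scalar. Since $\operatorname{tr}H=0$, we get $H=0$. Thus $\cT=\C^{N\times N}$.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We create a backbone in two ways. If links recur, values can be passed through an agent and the side effects undone. If links are undirected, the agents can exchange their data, and the backbone can travel with the data.

\subsection{Directed networks with recurring links}

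\begin{theorem}
\label{thm:directed}
\begin{enumerate}
\item[(i)] Let $G$ be a strongly connected digraph on $V$. A schedule of $2200N$ windows, each containing all links of $G$, is generic.
\item[(ii)] Let $\ell=\lceil\log(200N^2)\rceil$. Call $22\ell$ consecutive windows an \emph{epoch} if the links common to all of them form a strongly connected digraph on $V$. A schedule of $100N$ epochs is generic.
\end{enumerate}
In both cases, four times as many windows or epochs give a universal schedule.
\end{theorem}

\begin{lemma}
\label{lem:simulate}
Let $G$ have a spanning in-tree and a spanning out-tree with common root $r\in B$. Suppose that no directed path in either tree has more than $\ell$ consecutive vertices in $U$. Consider $22\ell$ windows, each containing all links of $G$. The closure of their product set contains the product set of some window with backbone $B$.
\end{lemma}

\begin{IEEEproof}
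Call $I+X$ a \emph{shear} if $X$ is supported on links whose sets of heads and tails are disjoint. A shear on links of $G$ can be computed in one window by using each of its links once. Their order does not matter, because any product of two of the corresponding matrices $E_{nl}$ is zero.

In the in-tree, let $p(v)$ be the parent of $v\neq r$, and let $\pi(v)$ be its nearest proper ancestor in $B$. For $B'\subseteq B$ put
\begin{align*}
Y_{B'}=\sum_{j\in U:\ \pi(j)\in B'}E_{\pi(j),j}.
\end{align*}
The matrices $I\pm Y_{B'}$ can be computed in $2\ell-1$ windows as follows. The height of $j\in U$ is its distance to $\pi(j)$. For $i=\ell,\dots,2$, add the values at height $i$ to their parents. Next add or subtract the values at height one at those parents that lie in $B'$. Finally undo the first $\ell-1$ steps in reverse order. Each step is a shear on $G$. Conjugating $I+Y_B$ by a diagonal matrix puts arbitrary nonzero weights on the links $j\to\pi(j)$.

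Now colour $B$ with two colours so that $b$ and $\pi(b)$ always differ. Let $B''$ be one colour class without $r$, and let $B'$ be the other class. Given weights $c_b$ for $b\in B''$, put
\begin{align*}
X=\sum_{b\in B'':\ p(b)\in U}c_bE_{p(b),b},\qquad Y=Y_{B'}.
\end{align*}
Then $X^2=Y^2=XY=0$, and so
\begin{align*}
(I+Y)(I+X)(I-Y)(I-X)=I+YX=I+\sum_{b\in B'':\ p(b)\in U}c_bE_{\pi(b),b}.
\end{align*}
This takes $4\ell$ windows. One further shear supplies the terms with $p(b)\in B$. Repeat for the other colour.

Diagonal factors are free. So in $(2\ell-1)+2(4\ell+1)\leq11\ell$ windows we have realized, in succession, dense subsets of three sparsity classes. Together their patterns contain all links $v\to\pi(v)$. The transposed construction for the out-tree gives three more patterns. They contain a link to each $v\neq r$ from its nearest proper ancestor in $B$ in that tree. The six patterns form a window with backbone $B$.
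\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:directed}]
Fix a root $r$ and put $a=\lceil(N-1)/4\rceil$, so that $a\leq N/2$ and $N/a\leq5$. By Theorem~\ref{thm:backbone}, it suffices to apply Lemma~\ref{lem:simulate} a total of $100N$ times with one set $U\subseteq V\setminus\{r\}$ of size $a$.

(i) Choose a spanning in-tree and a spanning out-tree of $G$ rooted at $r$. Their union is four-colourable, so there is such a set $U$ that is independent in both trees. The lemma then applies with $\ell=1$.

(ii) The case $N=2$ follows from (i). For $N\geq3$, choose the two trees in each epoch and choose $U$ uniformly at random. Since $a/(N-1)\leq1/2$, a given set of $\ell+1$ vertices lies in $U$ with probability at most $2^{-\ell-1}$. Each of the $200N$ trees has at most $N$ directed paths on $\ell+1$ vertices. By the union bound, some $U$ contains none of these paths.

The last assertion is Proposition~\ref{prop:basic}(a).
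\end{IEEEproof}

In case (i), the shears and diagonal factors can be chosen from $G$ and $T$ alone. The agents need to know the window boundaries, but not the order of the links, since each link can be used at its first activation in a window.

\subsection{Arbitrary undirected networks}

We now drop all assumptions on the recurrence of links.

\begin{theorem}
\label{thm:undirected}
There is an absolute constant $c$ such that every undirected schedule with at least $cN\log^{10}N$ windows is universal.
\end{theorem}

Place a distinct \emph{token} at each agent. A weight matrix that swaps the values at the ends of a link also swaps their tokens. We will choose swaps so that the tokens form a highly connected network, even when the agents do not. Swapping tokens to make them meet is the idea behind acquaintance time~\cite{BST}. Here the graphs change, and we need only logarithmic connectivity among the tokens.

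Fix a rooted spanning tree in each window. Within a given tree, $d_x$ denotes the number of children of $x$. Independently for each window, draw a \emph{plan}:
\begin{itemize}
\item With probability $1/2$ the window is \emph{free}. No token moves, and two tokens \emph{meet} if their positions are adjacent in the tree.
\item Otherwise choose a parity uniformly. Each vertex whose depth has that parity, and which has children, selects one child uniformly. The selected edges form a matching.
\end{itemize}
In the second case, swap the tokens on each selected edge with probability $1/2$, using independent coins. We keep the plans and the coins separate in the analysis.

Condition on the plans. Let $W$ be a set of tokens, and let $w_x$ be the probability that position $x$ holds a token of $W$ at a given time. Then
\begin{align}
\label{eq:negative}
\Pr(\text{both $x$ and $y$ hold tokens of $W$})\leq w_xw_y\qquad(x\neq y).
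\end{align}
This is the negative correlation inequality for symmetric exclusion~\cite{Liggett}, and here it follows by induction on the coins. Initially it is an equality. A fair swap of $x,y$ leaves the left side for this pair unchanged and does not decrease the right side. For a pair $x,z$ with $z\notin\{x,y\}$, it averages the inequalities for $x,z$ and for $y,z$.

For a real function $f$ on a rooted tree, define
\begin{align*}
\cE(f)=\sum_x\ \sum_{y\text{ child of }x}\frac{(f_x-f_y)^2}{d_x}.
\end{align*}
As in the analysis of averaging over changing graphs~\cite{NOOT}, this quantity measures the decrease of a sum of squares. The next lemma shows that, when it is small, the large values of $f$ are confined to small pendant subtrees.

\begin{lemma}
\label{lem:tree}
Let $m,\theta>0$, and suppose that $f\geq0$, $\sum_xf_x\leq m$ and $\cE(f)<\theta^3/(2m)$. Let $D$ consist of the vertices with $f_x\geq2\theta$ and all their descendants. Then $|D|\leq m/\theta$. If $V\setminus D$ is nonempty, it is a subtree containing the root.
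\end{lemma}

\begin{IEEEproof}
The last assertion is immediate. Let $Z=\{x:f_x>\theta\}$, so that $|Z|\leq m/\theta$. Suppose that $D\not\subseteq Z$, and take a shortest descending path $x_0,\dots,x_t$ with $f_{x_0}\geq2\theta$ and $x_t\notin Z$.

The vertices $x_0,\dots,x_{t-1}$ and all children of $x_0,\dots,x_{t-2}$ lie in $Z$. Hence $\sum_{i\leq t-2}d_{x_i}\leq|Z|$. The vertex $x_{t-1}$ has at most $|Z|-1$ children in $Z$ and at least one outside. So the children outside $Z$ make up at least a fraction $1/|Z|$ of its children, and they contribute at least $(f_{x_{t-1}}-\theta)^2/|Z|$ to $\cE(f)$. By Cauchy--Schwarz,
\begin{align*}
\theta^2\leq\Big(\sum_{i\leq t-2}(f_{x_i}-f_{x_{i+1}})+(f_{x_{t-1}}-\theta)\Big)^2\leq2|Z|\,\cE(f),
\end{align*}
which contradicts the hypothesis.
\end{IEEEproof}

The main step is that a few tokens cannot keep two other sets of tokens apart for long.

\begin{lemma}
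\label{lem:separator}
Let $\kappa\geq1$ be an integer, put $m=29\kappa$ and $h=2^{18}m^6$, and assume $N\geq4m^2+2$. Partition the tokens into $R,S,C$, with $R,C$ nonempty and $|S|\leq\kappa$. From any initial placement, and for any $h$ consecutive windows, a token of $R$ meets a token of $C$ with probability at least $\delta=1/(128m^2)$.
\end{lemma}

\begin{IEEEproof}
Given a real function $\varphi$ on the tokens, let $f^t_x$ be its expected value at position $x$ at the start of window $t$, conditional on the earlier plans. Selecting an edge $xy$ replaces $f_x$ and $f_y$ by their mean, which lowers $\|f\|_2^2$ by $(f_x-f_y)^2/2$. The edge from $x$ to a given child is selected with probability $1/(4d_x)$. Writing $\cE_t$ for $\cE$ on the $t$-th tree, we obtain
\begin{align*}
\sum_{t=1}^h\mathbb E\,\cE_t(f^t)\leq8\|\varphi\|_2^2.
\end{align*}
Choose $t$ uniformly from $\{1,\dots,h\}$. By Markov's inequality,
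\begin{align}
\label{eq:small}
\cE_t(f^t)\leq32\|\varphi\|_2^2/h
\end{align}
holds with probability at least $3/4$.

In each case below we use~\eqref{eq:small} for at most two functions $\varphi$, so all required instances hold with probability at least $1/2$. Condition on such a $t$ and on the earlier plans. Window $t$ is free with probability $1/2$, independently of the placement at its start. It therefore suffices to show that this placement has a \emph{contact}, meaning a tree edge between $R$ and $C$, with probability at least $1/(32m^2)$.

Let $p_x,s_x,q_x$ be the probabilities that $x$ holds a token of $R,S,C$, respectively, and put $w=q+s$.

\emph{Case 1: $|R|,|C|\geq28\kappa$.} Use~\eqref{eq:small} for the indicator of $S$. Then Lemma~\ref{lem:tree} applies to $s$, with mass bound $\kappa$ and $\theta=1/16$. It gives a subtree $K$ that omits at most $16\kappa$ vertices and on which $s<1/8$.

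If $K$ has an edge $xy$ with $p_x\geq1/2>p_y$, then by~\eqref{eq:negative} this edge is a contact with probability at least
\begin{align*}
p_x-p_xp_y-s_y\geq1/8.
\end{align*}
Otherwise $p\leq1/2$ throughout $K$ or $q\leq1/2$ throughout $K$. By symmetry assume the latter, so that $w\leq5/8$ on $K$. Choose for each $x\in K$ a neighbour $y(x)\in K$. By~\eqref{eq:negative} for $C\cup S$, the probability that $x$ holds a token of $C$ and $y(x)$ holds a token of $R$ is at least $q_x-w_xw_{y(x)}$. The expected number of such $x$ is thus at least
\begin{align*}
\sum_{x\in K}\Big(\frac38q_x-\frac58s_x\Big)\geq\frac38(|C|-16\kappa)-\kappa\geq\frac{|C|}8.
\end{align*}
This number never exceeds $|C|$, so it is positive with probability at least $1/8$.

\emph{Case 2: one of the two sets, say $C$, has fewer than $28\kappa$ tokens.} Then $W=C\cup S$ has at most $m$ tokens. Fix a token $\gamma\in C$, let $u_x$ be the probability that it is at $x$, and put $g=u-w/(2m)$. Note that $\sum_xg_x\geq1/2$. Using~\eqref{eq:small} for $\mathbf 1_W$ and for $\mathbf 1_{\{\gamma\}}-\mathbf 1_W/(2m)$ gives
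\begin{align*}
\cE(w)\leq32m/h,\qquad\cE(g)\leq64/h.
\end{align*}
Apply Lemma~\ref{lem:tree} to $w$ with $\theta=1/(4m)$. We get a set $D$ with $|D|\leq4m^2$, and a subtree $K=V\setminus D$ with at least two vertices on which $w<1/(2m)$.

If a vertex $x$ has a neighbour $y\in K$, then~\eqref{eq:negative} gives
\begin{align}
\label{eq:contact}
\Pr(\text{$\gamma$ is at $x$ and $y$ holds a token of $R$})\geq u_x-w_xw_y\geq g_x.
\end{align}
These events are disjoint for different $x$. So we are done if $\sum_{x\in K}g_x\geq1/4$.

Otherwise some $x_0\in D$ has $g_{x_0}\geq1/(16m^2)$. Let $x$ be its highest ancestor in $D$, possibly $x_0$ itself. The parent of $x$ lies in $K$. All children of the vertices on the path from $x$ to $x_0$ lie in $D$, so the numbers $d_v$ along that path sum to at most $4m^2$. By Cauchy--Schwarz,
\begin{align*}
|g_x-g_{x_0}|\leq\sqrt{4m^2\,\cE(g)}\leq\frac1{32m^2}.
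\end{align*}
Now~\eqref{eq:contact} at $x$ gives a contact with probability at least $1/(32m^2)$.
\end{IEEEproof}

The \emph{meeting graph} of a block of windows joins two tokens if they meet during the block.

\begin{lemma}
\label{lem:connect}
Let $\kappa$ and $N$ be as in Lemma~\ref{lem:separator}. There is a number $L=O(\kappa^9\log N)$ with the following property. For any $L$ windows and any initial placement, some outcome of the plans and coins makes the meeting graph $(\kappa+1)$-vertex-connected.
\end{lemma}

\begin{IEEEproof}
Run $J=\lceil4(\kappa+1)\delta^{-1}\ln N\rceil$ phases of $h$ windows each. Fix a set $S$ of at most $\kappa$ tokens. Let $\nu_i$ be the number of components of the meeting graph of the first $i$ phases after $S$ is deleted.

If $\nu_i\geq2$, then by Lemma~\ref{lem:separator} each component is joined to another in the next phase with conditional probability at least $\delta$. The number of components falls by at least half the number so joined. Hence
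\begin{align*}
\mathbb E(\nu_{i+1}-1)\leq(1-\delta/2)\,\mathbb E(\nu_i-1),
\end{align*}
and $\Pr(\nu_J>1)\leq Ne^{-\delta J/2}\leq N^{-2\kappa-1}$. There are at most $N^{2\kappa}$ sets $S$, so some outcome works for all of them. Finally, $L=hJ=O(\kappa^9\log N)$.
\end{IEEEproof}

We also use a special case of the vertex sampling theorem of Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn~\cite{CGGHK}:

\emph{There is a constant $c_0\geq2$ such that the following holds for all sufficiently large $N$. If a graph on $N$ vertices has vertex connectivity at least $c_0\log N$, and each vertex is kept independently with probability $1/2$, then the kept vertices induce a connected graph with probability at least $7/8$.}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:undirected}]
By Proposition~\ref{prop:basic}, we may assume that $N$ is large, and it suffices to prove genericity. Take $\kappa=\lceil c_0\log N\rceil$, so that $L=O(\log^{10}N)$. Apply Lemma~\ref{lem:connect} successively to $160N$ blocks of $L$ windows, and fix the resulting outcomes.

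In a window that is not free, perform each required swap at one iteration at which its link is active, and leave all other values unchanged. The swaps are disjoint, so the resulting permutation matrices are admissible weights. Let $\Pi_k$ be the permutation matrix taking tokens to their positions after iteration $k$. At an iteration of a free window, we may use
\begin{align*}
A_k=\Pi_kA'_k\Pi_k^{-1}\qquad\text{for any}\quad A'_k\in\spr(\Pi_k^{-1}\oA_k\Pi_k).
\end{align*}
The product of all the weights is then $\Pi_d$ times the ordered product of the $A'_k$. It remains to show that the schedule of these conjugated patterns, whose agents are the tokens, is generic. Each of its $160N$ blocks contains both directions of every edge of a $(\kappa+1)$-connected graph.

Put each token in $B$ independently with probability $1/2$, and let $U$ be the set of the other tokens. In a given block, $B$ induces a connected subgraph with probability at least $7/8$. Some token has no neighbour in $B$ with probability at most $N2^{-\kappa}\leq1/8$. So each block passes both tests with probability at least $3/4$. By Markov's inequality, at least $80N$ blocks pass with probability at least $1/2$.

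For large $N$, the probability that $|U|<N/4$ is less than $1/2$. Hence there is a partition with $|U|\geq N/4$ for which $80N$ blocks are windows with backbone $B$. Move tokens into $B$ until $|U|=\lceil N/4\rceil$. Theorem~\ref{thm:backbone} now shows that the schedule is generic.
\end{IEEEproof}

For pairwise gossip, the theorem says the following. Take any $\lceil cN\log^{10}N\rceil$ spanning trees, and list their edges tree by tree, in any order within each tree. Then every complex $N\times N$ matrix is a product of $2\times2$ operations on exactly these pairs of coordinates, in this order. By Proposition~\ref{prop:basic}(b), even a list of the designer's own choosing needs $N(N-1)/2$ pairs.

If every window has at most $\tau$ iterations, Theorem~\ref{thm:undirected} gives $O(\tau N\log^{10}N)$ iterations, and Theorem~\ref{thm:directed}(i) gives $O(\tau N)$. A path whose links are active only at every $\tau$-th iteration satisfies both hypotheses and needs $\tau(N-1)$ iterations.

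\section{Discussion}
\label{sec:disc}

The linear iteration count of~\cite{KPM} does not depend on having all links available at once. Counted in windows, it persists up to a constant when the links of a strongly connected digraph are activated in arbitrary order. For undirected networks it persists up to logarithmic factors under joint connectivity alone.

Three questions remain. First, we have made no attempt to minimize the exponent $10$, and we know of no schedule that needs more than $N-1$ windows to be generic. Second, for directed networks whose links need not recur, neither of our two constructions applies, and the answer lies between $N-1$ and $N(N-1)$ windows. Third, our proofs establish the existence of complex weights. They do not give an efficient way to compute them, a bound on their size, or real weights for a real transform.

\begin{thebibliography}{99}

\bibitem{KPM} S.~Kar, M.~P\"uschel, and J.~M.~F. Moura, ``Finite-time in-network computation of linear transforms,'' arXiv:2104.01502, 2021.

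\bibitem{TBA} J.~N. Tsitsiklis, D.~P. Bertsekas, and M.~Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~31, 1986.

\bibitem{JLM} A.~Jadbabaie, J.~Lin, and A.~S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.

\bibitem{Tchuente} M.~Tchuente, ``Parallel calculation of a linear mapping on a computer network,'' \emph{Linear Algebra Appl.}, vol.~28, 1979.

\bibitem{HP} M.~Huhtanen and A.~Per\"am\"aki, ``Factoring matrices into the product of circulant and diagonal matrices,'' \emph{J. Fourier Anal. Appl.}, vol.~21, 2015.

\bibitem{Ye} K.~Ye, ``New classes of matrix decompositions,'' arXiv:1605.05626, 2016.

\bibitem{Cheng} S.~Cheng, ``Implementing distributed graph filters by elementary matrix decomposition,'' arXiv:1909.04851, 2019.

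\bibitem{Reck} M.~Reck, A.~Zeilinger, H.~J. Bernstein, and P.~Bertani, ``Experimental realization of any discrete unitary operator,'' \emph{Phys. Rev. Lett.}, vol.~73, 1994.

\bibitem{MRB} S.~Mollaebrahim, D.~Romero, and B.~Beferull-Lozano, ``Fast decentralized linear functions via successive graph shift operators,'' arXiv:1911.10070, 2019. See also ``Fast decentralized linear functions over edge fluctuating graphs,'' arXiv:2011.11162, 2020.

\bibitem{HK} B.~Haeupler and D.~Karger, ``Faster information dissemination in dynamic networks via network coding,'' in \emph{Proc. ACM PODC}, 2011.

\bibitem{HFKEY} J.~Haferkamp, P.~Faist, N.~B.~T. Kothakonda, J.~Eisert, and N.~Yunger Halpern, ``Linear growth of quantum circuit complexity,'' \emph{Nature Physics}, vol.~18, 2022.

\bibitem{KM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.

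\bibitem{Brenner} S.~Brenner, ``Endomorphism algebras of vector spaces with distinguished sets of subspaces,'' \emph{J. Algebra}, vol.~6, 1967.

\bibitem{BST} I.~Benjamini, I.~Shinkar, and G.~Tsur, ``Acquaintance time of a graph,'' \emph{SIAM J. Discrete Math.}, vol.~28, 2014.

\bibitem{Liggett} T.~M. Liggett, \emph{Interacting Particle Systems}. Springer, 1985, ch.~VIII.

\bibitem{NOOT} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{CGGHK} K.~Censor-Hillel, M.~Ghaffari, G.~Giakkoupis, B.~Haeupler, and F.~Kuhn, ``Tight bounds on vertex connectivity under sampling,'' \emph{ACM Trans. Algorithms}, vol.~13, 2017.

\end{thebibliography}

\end{document}
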